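\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Move}{\textsc{Move}}
\newcommand{\Pin}{\textsc{Pin}}
\newcommand{\Update}{\textsc{Update}}
\newcommand{\Mean}{\textsc{Mean}}

\title{A Lifted Stochastic Subgradient Method\\ and the Price of Non-smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a Lipschitz convex function on $\R^d$ from stochastic subgradients of variance $\sigma^2$. Let $T=\sigma^2D^2/\epsilon^2$, where $D$ bounds the norm of a minimizer and $\epsilon$ is the accuracy. We give an algorithm that uses $\tilde O(d+T+dT^{1/3}+d^{5/6}T^{1/2})$ samples, with only polylogarithmic dependence on the Lipschitz constant. The best previous bound of this kind was $\tilde O(d+dT)$. In particular, non-smoothness costs only logarithmic factors once $T\ge d^{5/3}$. The algorithm also works when the samples estimate $\delta$-subgradients, with $\delta$ a small constant multiple of $\epsilon$, that may be selected using the history of the run. For these inexact oracles and a large enough Lipschitz constant, we prove a lower bound of $\tilde\Omega(dT^{1/3})$ when $\log^2d\lesssim T\le d^2$. It matches the algorithm up to logarithmic factors when $T\le d$. The lower bound does not cover exact subgradients.
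\end{abstract}

\section{Introduction}
Many estimation problems take the form
\begin{equation}\label{obj}
\min_{x\in\R^d}\phi(x),
\end{equation}
where $\phi$ is convex and non-smooth and only noisy subgradients are available. Throughout, $\phi$ is $M$-Lipschitz and has a minimizer $x^*$ with $\|x^*\|\le D$.\footnote{$\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2+d+T+MD/\epsilon)$.} The noise has variance at most $\sigma^2$, and an $\epsilon$-solution is a point $x$ with $\phi(x)\le\phi(x^*)+\epsilon$. Even in one dimension, the noise alone forces a number of samples of order
\[
T=\sigma^2D^2/\epsilon^2
\]
\cite{NY,Agarwal}. The question is how much non-smoothness adds to this when $M$ is far larger than $\sigma$.

Lin, Chen and Pe\~na \cite{LCP} studied the case in which $\phi$ is a smooth expectation plus a known term $h(x)=\max_{v\in\mathcal Q}v^TAx$. They combined Nesterov's smoothing \cite{Nesterov} with an accelerated stochastic method related to Lan's \cite{Lan}, and observed that $h$ does not affect the leading term of the error. In this sense non-smoothness is free. Their sample bound still contains a term proportional to $\|A\|/\epsilon$, and it needs the explicit form of $h$.

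Without such a form, stochastic subgradient descent uses $O(T+M^2D^2/\epsilon^2)$ samples \cite{NJLS}. Cutting plane methods remove the polynomial dependence on $M$ and need $\tilde O(d)$ noiseless subgradients \cite{NY,Vaidya}. Averaging a batch for each cut gives $\tilde O(d+dT)$ samples \cite{SZ,MOSZ}, which is the best bound of this kind that we know of. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} obtained $\tilde O(d+T)$ when the noise has size about $\sigma/\sqrt d$ in every direction. They asked whether a variance bound is enough \cite[Open Problem 1]{MOSZ}.

In this paper we assume only a variance bound, and we allow the subgradients to be inexact. Write $s\in\partial_\delta\phi(x)$ if $\phi(x')\ge\phi(x)+\ip{s}{x'-x}-\delta$ for all $x'$. A \emph{$(\delta,\sigma)$-oracle} answers two kinds of calls, each of unit cost.
\begin{itemize}
\item At a \emph{new call} at $x$, it selects a distribution with mean $s\in\partial_\delta\phi(x)$ and $\E\|g-s\|^2\le\sigma^2$, and returns a sample $g$. The selection may depend on all earlier calls and answers.
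\item At a \emph{repeat} of an earlier call, it returns a fresh independent sample from the distribution of that call.
\end{itemize}
The usual stochastic subgradient oracle, as in \cite{MOSZ}, is the case where $\delta=0$ and the distribution depends only on $x$. We call it \emph{exact}. A positive $\delta$ arises when a maximum such as $h$ is smoothed or computed approximately. Dependence on the past arises when the inner solver is warm-started.

Our first result is an algorithm that finds an $\epsilon$-solution with
\begin{equation}\label{rate}
\tilde O\big(d+T+dT^{1/3}+d^{5/6}T^{1/2}\big)
\end{equation}
calls whenever $\delta$ is at most a small constant times $\epsilon$. At $T=d$, for example, this lowers $d^2$ to $d^{4/3}$. For $T\ge d^{5/3}$ the bound is $\tilde O(T)$, which answers the question of \cite{MOSZ} positively in that range.

Our second result shows that the term $dT^{1/3}$ is necessary when $\delta$ is a fixed fraction of $\epsilon$ and $M\ge\sigma\sqrt d$. For these inexact oracles the complexity is therefore $\tilde\Theta(dT^{1/3})$ when $\log^2d\lesssim T\le d$, and $\tilde\Theta(T)$ when $T\ge d^{5/3}$. The two bounds do not meet in between. The lower bound uses both the inexactness and the dependence on the past, so it does not apply to exact oracles.

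Section 2 presents the algorithm and proves (\ref{rate}). Section 3 proves the lower bound, and Section 4 concludes.

\section{Lifted Stochastic Subgradient Algorithm}
The algorithm is a stochastic subgradient method whose preconditioner is built from about $d$ subgradients, which we call cuts. With a budget of $dJ$ calls, each cut can be averaged over $J$ samples. The remaining errors matter in only about $k=T/J^2$ directions, and they could be removed if the $k$ coordinates of $x^*$ in those directions were known. We therefore keep an iterate for every guess of these coordinates. The iterate is affine in the guess, so all the iterates fit in one matrix $Z$. Random perturbations of the query let one sample update every column of $Z$. This succeeds when $k\lesssim J$, which is the source of the exponent $1/3$.

We describe the algorithm in units where $D=1$ and $\delta\le1$. For a large universal constant $C_0$, set
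\begin{gather*}
L=\lceil C_0\log(2+d+\sigma+M)\rceil,\qquad
J=\big\lceil L^{10}(1+\sigma^{2/3}+\sigma d^{-1/6}+\sigma^2/d)\big\rceil,\qquad N=L^3dJ,\\
k=1+\lfloor L^2\sigma^2/J^2\rfloor,\qquad \kappa=(L^7k/J)^{1/2},\qquad \kappa'=(1+L^{-2})\kappa,\\
\Gamma=J/L^3,\qquad Q=\kappa\Gamma,\qquad S=Q+L^2\sigma .
\end{gather*}

The state consists of orthonormal vectors $b_1,\dots,b_l\in\R^d$, a matrix $Z\in\R^{d\times(l+1)}$, a matrix
\[
R\in\mathcal R=\{R\in\R^{(l+1)\times(l+1)}:R=R^T\succeq0,\ R_{00}=1,\ \tr R\le2\},
\]
and a collection of active cuts $a\in\R^d$. Coordinates in $\R^{l+1}$ are numbered from $0$. We write $e_0$ for the first basis vector and put
\[
P=I-e_0e_0^T,\qquad H=NI+\sum_{a\text{ active}}aa^T,\qquad \ell(g,z)=Z^Tg-\ip gz e_0 .
\]
Thus $\ip{\ell(g,z)}{u}=\ip{g}{Zu-z}$ whenever $u_0=1$. The \emph{drift} $U_a$ of a cut is the change in $Z^Ta$ since the cut was added. It is frozen when the cut is dropped. We use four subroutines.

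\begin{itemize}
\item $\Mean(b)$ repeats a call $Lb$ times and forms $L$ averages of $b$ samples each. It returns the average that is the center of the smallest ball containing more than half of the averages. By Chebyshev's and Hoeffding's inequalities, the result is within $6\sigma/\sqrt b$ of the mean with probability at least $1-e^{-L/8}$ (see \cite{NY,HS}).
\item $\Update(K)$ replaces $R$ by the Frobenius projection of $R+K/N$ onto $\mathcal R$.
\item $\Move(g,\omega)$ follows $dZ/d\tau=-H^{-1}g\omega^T$ for $0\le\tau\le1$. A cut is dropped, and $H$ is updated, at the moment its drift reaches norm $2\Gamma$. The path is piecewise linear.
\item $\Pin(\zeta)$, for $\|\zeta\|^2\le N$, first calls $\Move(\zeta,\,Z^T\zeta-\pi)$ with $\pi=(0,\ip\zeta{b_1},\dots,\ip\zeta{b_l})$. Let $\zeta^\perp$ be the part of $\zeta$ orthogonal to $b_1,\dots,b_l$. With probability $\|\zeta^\perp\|^2/N$, it then appends $b_{l+1}=\zeta^\perp/\|\zeta^\perp\|$ and pads $Z$, $R$ and all drifts with zeros.
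\end{itemize}

\begin{algorithm}[!ht]
\caption{Lifted Stochastic Subgradient Algorithm}\label{alg}
\textbf{Input}: $d$, $\sigma$ and $M$.

\textbf{Initialization}: $l=0$, $Z=0$, $R=(1)$, no cuts.

\textbf{Iterate} for $t=1,\dots,N$:
\begin{enumerate}
\item While $\|Z\|>L$, call $\Pin(\sqrt N u)$, where $u$ is a unit top left singular vector of $Z$. Then drop every cut with $\|U_a\|\ge\Gamma$.
\item Put $r=Re_0$, $C=R-rr^T$, $B=C+P/k$, $\bar z=Zr$ and $z(y)=Z(r+\kappa By)$. Draw $y_1,\dots,y_L$ independently and uniformly from $\{0\}\times\{\pm1\}^l$. Make a new call at each $z_i=z(y_i)$ and compute $m_i=\Mean(1)$ there. Put
\[
c=c_t=1\big/\max\big\{1,\ \max_i\|m_i\|_{H^{-1}},\ \max_i\|PZ^Tm_i\|/S\big\},\qquad x_t=\frac1L\sum_iz_i .
\]
\item Draw $i$ uniformly from $\{1,\dots,L\}$. All samples below are repeats of the call at $z_i$. Perform (a) with probability $1-1/J$, and (b) otherwise.
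\begin{enumerate}
\item \emph{Gradient step.} Draw a sample $g$ and put $\omega=(1-\kappa'\ip{y_i}{r})e_0+\kappa'y_i$. Call $\Update(-c\,\omega\,\ell(g,z_i)^T)$, then $\Move(cm_i,\omega)$, then $\Move(c(g-m_i),\omega)$.
\item \emph{Cut step.} Compute $\hat m_i=\Mean(J)$. If $c\|PZ^T\hat m_i\|>Q$, end the iteration. Otherwise let $g,g'$ be two averages of $J$ fresh samples each, and call $\Update(2c^2\ell(g,\bar z)\ell(g',\bar z)^T)$. If $\|g-g'\|>\sqrt N/2$, end the iteration. If $\|g\|\le M+\sqrt N$, add the cut $a=cg$. Finally call $\Pin(2c(g-g'))$.
\end{enumerate}
\end{enumerate}
\textbf{Output}: $\bar x=\sum_tc_tx_t/\sum_tc_t$. Abort and output $0$ as soon as $l>k$, or step 1 has called $\Pin$ more than $k$ times in total, or $20L^2N$ oracle calls have been made.
\end{algorithm}

\begin{remark}
Preconditioning by outer products of subgradients is familiar from \cite{DHS}. Adding and dropping cuts under a determinant potential follows Vaidya \cite{Vaidya}, and building the preconditioner from a uniform subsample is in the spirit of \cite{Cohen}. The choice of the $b_j$ is an online form of adaptive sampling \cite{DRVW}. The update of $R$ is online gradient descent \cite{Zinkevich}, and the way the query is derived from $R$ resembles the reductions of \cite{BM}. Perturbed queries also appear in randomized smoothing \cite{DBW}, although we do not use the smoothness that they create.
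\end{remark}

\begin{theorem}\label{upper}
There is a universal constant $c_0\in(0,1]$ with the following property. Let $\phi:\R^d\to\R$ be convex and $M$-Lipschitz with a minimizer of norm at most $D$, and let $\delta\le c_0\epsilon$. Given $D,M,\sigma,\epsilon$ and any $(\delta,\sigma)$-oracle, Algorithm \ref{alg} applied to $x\mapsto\phi(Dx)/(c_0\epsilon)$ yields an $\epsilon$-solution $D\bar x$ of (\ref{obj}) with probability at least $2/3$. The number of oracle calls is
\[
O\Big(\big(d+T+dT^{1/3}+d^{5/6}T^{1/2}\big)\log^{15}(2+d+T+MD/\epsilon)\Big).
\]
\end{theorem}

We prepare the proof with five lemmas. In the rest of this section $D=1$, $\delta\le1$, and $L$ exceeds any universal constant that we need. The constants in $O(\cdot)$ are universal and do not depend on $C_0$.

\begin{lemma}\label{par}
The parameters satisfy $Q^2=LkJ$ and
\begin{gather*}
L^2\sigma^2\le kJ^2,\qquad k\le J/L^9,\qquad \kappa\le1/L,\qquad \sigma^2\le N/L^{13},\qquad 6L\sigma/\sqrt J\le Q/2,\\
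(1+\kappa^2k)S^2\le N,\qquad Q^4\le JN,\qquad L^2\sigma^3\le J^{5/2}N^{1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
The definition of $J$ gives $J\ge L^{10}$, $\sigma^2\le J^3/L^{30}$, $\sigma^6\le dJ^6/L^{60}$ and $\sigma^2\le dJ/L^{10}$. These imply the first four inequalities, the last one, and $k^3\le8d$. The fifth follows from $Q^2\ge L^3\sigma^2/J$. Also $Q^4=L^2k^2J^2\le4L^2dJ^2\le JN$. Finally, use $S^2\le2Q^2+2L^4\sigma^2$ together with
\begin{gather*}
Q^2\le2LdJ,\qquad L^4\sigma^2\le dJ,\qquad \kappa^2kQ^2=L^8k^3\le dJ,\\
\kappa^2kL^4\sigma^2\le 2L^{11}\sigma^2/J+2L^{15}\sigma^6/J^5\le dJ.\qedhere
\end{gather*}
\end{proof}

The next lemma lets the observable difference $g-g'$ pay for the unobservable error in $g$.

\begin{lemma}\label{trunc}
Let $X,X'$ be independent copies of a centered random vector with $\E\|X\|^2\le b^2$. Let $A$ be a matrix, and let $\chi$ be the indicator of $\|X-X'\|\le t$. Then
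\[
\E\,\chi\|AX\|^2\le\tfrac12\E\,\chi\|A(X-X')\|^2+4\|A\|^2b^3/t .
\]
\end{lemma}
\begin{proof}
By symmetry, the left side minus the first term on the right equals
\[
\E\,\chi\ip{AX}{AX'}=-\E(1-\chi)\ip{AX}{AX'}.
\]
If $\chi=0$, one of the two vectors has norm above $t/2$. So this quantity is at most $2\|A\|^2\,\E[\|X\|1_{\|X\|>t/2}]\,\E\|X'\|\le4\|A\|^2b^3/t$.
\end{proof}

We now define the potential. The correct guess is $v=(1,\ip{b_1}{x^*},\dots,\ip{b_l}{x^*})$. It satisfies $\|Pv\|\le1$ and $vv^T\in\mathcal R$. Put
\[
\Delta=Z-x^*e_0^T,\qquad W=vv^T+P/k,\qquad \ip{u}{u'}_W=u^TWu'.
\]
Since $|u_0|\le|\ip uv|+\|Pu\|$, we have
\begin{equation}\label{norm}
\|u\|^2/(3k)\le\|u\|_W^2\le3\|u\|^2 .
\end{equation}
When a cut $a=cg$ is added at a call with mean $s$, record $\lambda_a=\Delta^Ta$ and $\alpha_a=c\ip{s}{\bar z-x^*}$. The vector $\lambda_a$ is padded with zeros as $l$ grows. With sums taken over all cuts ever added, define
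\begin{align*}
\Phi&=\frac N2\tr(\Delta W\Delta^T)+\sum_a\Big(\ip{\lambda_a}{U_a}_W+\frac12\|U_a\|_W^2\Big),\\
\Theta&=\frac N2\big(\|R-vv^T\|_F^2+4-\|v\|^4\big),\\
V&=\Phi+\Theta+\frac N2\big(1-\|Pv\|^2\big)+\sum_a\big(3\Gamma|\alpha_a|+\|\lambda_a-\alpha_ae_0\|_W^2\big).
\end{align*}
Initially $V\le3N$. Neither $\Phi$ nor $\Theta$ changes when a cut is added or dropped, or when $l$ grows.

\begin{lemma}\label{pot}
In (ii)--(iv), the quantities on the right are evaluated before the call.
\begin{enumerate}
\item[(i)] $V\ge\Gamma^2n_{\rm drop}/(12k)$, where $n_{\rm drop}$ is the number of cuts dropped so far.
\item[(ii)] $\Update(K)$ increases $V$ by at most $\ip{K}{R-vv^T}+\|K\|_F^2/(2N)$.
\item[(iii)] If $\|g\|_{H^{-1}}\le\beta$ throughout $\Move(g,\omega)$, then $V$ increases by at most $-\ip{\Delta^Tg}{\omega}_W+\frac12\beta^2\|\omega\|_W^2$. One can always take $\beta=\|g\|/\sqrt N$.
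\item[(iv)] The expected increase of $V$ in $\Pin(\zeta)$ is at most $-\frac12\|\Delta^T\zeta\|_W^2+\|\zeta\|^2/(2k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every drift has norm at most $2\Gamma$, so $|\ip{\alpha_ae_0}{U_a}_W|=|\alpha_a\ip{U_a}{v}|\le3\Gamma|\alpha_a|$. Also $\ip{u}{U_a}_W+\|u\|_W^2\ge-\frac14\|U_a\|_W^2$ for $u=\lambda_a-\alpha_ae_0$. Each cut therefore contributes at least $\frac14\|U_a\|_W^2$ to $V$. A dropped cut has $\|U_a\|\ge\Gamma$, and (\ref{norm}) applies. The other terms of $V$ are nonnegative.

(ii) The projection does not increase the distance to $vv^T\in\mathcal R$.

(iii) An active cut has $\lambda_a+U_a=\Delta^Ta$. Between drops, $\Phi$ thus equals $\frac12\tr(\Delta^TH\Delta W)$ plus a constant. Hence
\[
\frac{d\Phi}{d\tau}=-\ip{\Delta(\tau)^Tg}{\omega}_W,\qquad \frac{d}{d\tau}\Delta(\tau)^Tg=-\|g\|_{H^{-1}}^2\,\omega,
\]
and the claim follows by integration.

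(iv) Put $u=\Delta^T\zeta$ and $u'=\pi-\ip\zeta{x^*}e_0$, so that $Z^T\zeta-\pi=u-u'$. By (iii) with $\beta=1$, the move increases $V$ by at most
\[
-\ip{u}{u-u'}_W+\tfrac12\|u-u'\|_W^2=-\tfrac12\|u\|_W^2+\tfrac12\|u'\|_W^2 .
\]
Here $\|u'\|_W^2\le\ip{\zeta^\perp}{x^*}^2+\|\zeta\|^2/k$. The random extension of the basis decreases $\frac N2(1-\|Pv\|^2)$ by exactly $\frac12\ip{\zeta^\perp}{x^*}^2$ in expectation.
\end{proof}

Consider one iteration. Since $R\in\mathcal R$, we have $C\succeq0$, $Ce_0=0$, $\tr C\le1$ and $\|Pr\|\le1$. Let $s_i$ be the mean of the call at $z_i$, and define
\[
q_i=PZ^Ts_i,\qquad \gamma_i=c\ip{s_i}{z_i-x^*}+1,\qquad Y_i=c\kappa\ip{q_i}{By_i}+L\bar\gamma+1,
\]
where $\bar\gamma$ and $\bar Y$ denote averages over $i$. Because $c,\delta\le1$,
\begin{equation}\label{gap}
\gamma_i\ge c\,(\phi(z_i)-\phi(x^*))\ge0 .
\end{equation}
For the analysis, we imagine that all the $\hat m_i$ are drawn in step 2, and that one of them is revealed and paid for only if step 3(b) needs it. This does not change the law of the run.

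\begin{lemma}\label{good}
Given the past, with probability at least $1-1/(LN)$ the outcome of step 2 is \emph{good}, meaning that for every $i$:
\begin{enumerate}
\item[(G1)] $\|m_i-s_i\|\le6\sigma$ and $\|\hat m_i-s_i\|\le6\sigma/\sqrt J$;
\item[(G2)] $|\ip{y_i}{v}|$, $|\ip{y_i}{r}|$ and $\|Cy_i\|$ are at most $\sqrt L$;
\item[(G3)] $Y_i\ge\frac12c\kappa\|Bq_i\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(G1) fails with probability at most $2Le^{-L/8}$. Apply Hoeffding's inequality along $Pv$, $Pr$ and the eigenvectors of $C$. It shows that (G2) fails with probability at most $2L(k+2)e^{-L/2}$.

For (G3), let $y$ be a uniform sign vector and let $F$ be the least number with $\Pr[\phi(z(y))\le F]\ge19/20$. Then $\max_j\phi(z_j)\ge F$ except with probability $(19/20)^L$. Assume this holds. For any vector $q$, the Paley--Zygmund inequality and symmetry give $\Pr[\ip{Bq}{y}\ge\frac12\|Bq\|]\ge3/32>1/20$. So, however $q_i$ was selected, some $y$ satisfies both $\ip{Bq_i}{y}\ge\frac12\|Bq_i\|$ and $\phi(z(y))\le F$. For this $y$, by (\ref{gap}),
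\[
c\kappa\ip{q_i}{B(y-y_i)}=c\ip{s_i}{z(y)-z_i}\le c\big(\max_j\phi(z_j)-\phi(x^*)+\delta\big)\le L\bar\gamma+1 .
\]
This gives (G3). Since $N$ and $k$ are bounded by a fixed polynomial in $L,d,\sigma$, the three failure probabilities sum to at most $1/(LN)$ when $C_0$ is large.
\end{proof}

The last lemma is the central estimate.

\begin{lemma}\label{drift}
Given a good outcome of step 2, the expected increase of $V$ in step 3 is at most
\[
-\bar\gamma/4-\bar Y/(2L^2)+O(1).
\]
\end{lemma}
\begin{proof}
Fix $i$ and omit it from the notation. All state variables are evaluated at the start of step 3, when $\|Z\|\le L$.

\emph{Gradient step.} Put $w=\ip\omega v=1+\kappa'\ip{y}{v-r}$. By (G2) and $\kappa\le1/L$,
\[
\tfrac12\le w\le\tfrac32,\qquad \|\omega\|_W^2\le3,\qquad \|\omega\|^2\le4(1+\kappa^2k)<\Gamma^2,\qquad \|r+\kappa By\|\le2 .
\]
We have $\|cm\|_{H^{-1}}\le1$, and $\|a\|_{H^{-1}}\le1$ for every active cut. So in the first move each drift changes by at most $\|\omega\|<\Gamma$, and no cut is dropped. Put $\beta=\|g-m\|/\sqrt N$. The first move changes $\ip{c\Delta^T(g-m)}{\omega}_W$ by at most $\beta\|\omega\|_W^2$. By Lemma \ref{pot}(iii), the two moves together increase $V$ by at most
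\begin{equation}\label{e1}
-c\ip{\Delta^Tg}{\omega}_W+\tfrac32(1+\beta)^2=-cw\ip{g}{Zv-x^*}-\frac{c\kappa'}{k}\ip{Z^Tg}{y}+\tfrac32(1+\beta)^2 .
\end{equation}
Here $\E\beta^2\le37\sigma^2/N\le1$.

Let $K=-c\,\omega\,\ell(g,z)^T$. Since $\ip r\omega=1$, we have $R\omega=r+\kappa'Cy$. Also $Zr-z=-\kappa ZBy$. Therefore
\begin{equation}\label{e2}
\ip{K}{R-vv^T}=c\kappa\ip{Z^Tg}{By}-c\kappa'\ip{Z^Tg}{Cy}+cw\ip{g}{Zv-z}.
\end{equation}
Moreover $c\|\ell(g,z)\|\le3c\|PZ^Tg\|\le3(S+L\|g-m\|)$. By Lemma \ref{par}, $\E\|K\|_F^2=O((1+\kappa^2k)S^2)=O(N)$.

Add (\ref{e1}) and (\ref{e2}), use $B=C+P/k$, and take expectations. The unknown point $Zv$ cancels, and the expected increase of $V$ is at most
\begin{equation}\label{ga}
-cw\ip{s}{z-x^*}-c(\kappa'-\kappa)\ip{q}{By}+O(1)\le-\frac\gamma2-\frac{Y}{L^2}+\frac{\bar\gamma}{L}+O(1).
\end{equation}

\emph{Cut step.} If the first test ends the iteration, $V$ does not change. Otherwise (G1) and Lemma \ref{par} give $c\|q\|\le2Q$. Put $\ell=\ell(s,\bar z)$ and $\alpha=c\ip{s}{\bar z-x^*}$. Then
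\[
\alpha=\gamma-Y+L\bar\gamma,\qquad c\Delta^Tg-\alpha e_0=c\ell+c\Delta^T(g-s).
\]
Let $\chi$ be the indicator of $\|g-g'\|\le\sqrt N/2$. The expected increase of $V$ from adding the cut is at most
\begin{equation}\label{c1}
3\Gamma(\gamma+Y+L\bar\gamma)+2c^2\big(\ip\ell v^2+\|q\|^2/k\big)+2c^2\,\E\,\chi\|\Delta^T(g-s)\|_W^2 .
\end{equation}
The matrix $K$ passed to $\Update$ has mean $2c^2\ell\ell^T$, because $g$ and $g'$ are independent. It also has $\E\|K\|_F^2=O((Q^2+L^2\sigma^2/J)^2)=O(JN)$. Since $\ip\ell r=0$, we have $\ell^TR\ell=q^TCq$. So $\Update$ contributes at most
\begin{equation}\label{c2}
2c^2\big(q^TCq-\ip\ell v^2\big)+O(J).
\end{equation}
By Lemma \ref{pot}(iv), $\Pin$ contributes at most
\begin{equation}\label{c3}
-2c^2\,\E\,\chi\|\Delta^T(g-g')\|_W^2+4\sigma^2/(Jk),
\end{equation}
and $4\sigma^2/(Jk)\le J$.

Apply Lemma \ref{trunc} with $A=W^{1/2}\Delta^T$, for which $\|A\|\le2L$, and $b=\sigma/\sqrt J$. The terms containing $\chi$ in (\ref{c1}) and (\ref{c3}) sum to at most $64L^2\sigma^3/(J^{3/2}N^{1/2})=O(J)$. The terms $\ip\ell v^2$ cancel. By (G3), the remaining quadratic terms satisfy
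\[
2c^2q^TBq\le4Qc\|Bq\|\le8\Gamma Y .
\]
Whatever the result of the first test, the expected increase is therefore at most
\begin{equation}\label{cb}
\Gamma(3\gamma+11Y+3L\bar\gamma)+O(J).
\end{equation}
Weight (\ref{ga}) by $1-1/J$ and (\ref{cb}) by $1/J$, recall that $\Gamma/J=L^{-3}$, and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Ignore the limit on oracle calls for now. Stop the run when it aborts, or immediately after a step 2 that is not good. Sums and counts below refer to this stopped run, and sums over $t$ range over the iterations whose step 3 was performed.

Let $n_{\rm pin}$ count the calls to $\Pin$ in step 1. Each has $\|\Delta^Tu\|\ge L-1$. By Lemma \ref{pot}(iv) and (\ref{norm}), it decreases $V$ in expectation by at least
\[
\frac{N(L-1)^2}{6k}-\frac N{2k}\ge\frac{NL^2}{8k}.
\]
There are at most $k+1$ such calls and at most $N$ iterations. Summing the conditional bounds, with Lemma \ref{drift} and Lemma \ref{pot}(i), gives a universal $C_1\ge1$ such that
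\begin{equation}\label{master}
\E\Big[\sum_t\Big(\frac{\bar\gamma_t}{4}+\frac{\bar Y_t}{2L^2}\Big)+\frac{NL^2}{8k}n_{\rm pin}+\frac{\Gamma^2}{12k}n_{\rm drop}\Big]\le C_1N .
\end{equation}
Every term on the left is nonnegative. In particular,
\[
\E n_{\rm pin}=O(k/L^2),\qquad \E n_{\rm drop}=O(NkL^6/J^2)=O(N/(L^3J)).
\]

\emph{Early stopping is unlikely.} A cut step extends the basis with probability at most $8\sigma^2/(JN)$. Hence the final value of $l$ has mean at most $\E n_{\rm pin}+8\sigma^2/J^2=O(k/L^2)$. By Markov's inequality and Lemma \ref{good}, the run is stopped with probability $O(1/L)$.

\emph{Most iterations have $c_t=1$.} We split the iterations with $c<1$ into two types.

In the first type, $c\|q_i\|\ge Q/2$ for some $i$. Since $\|Bq_i\|\ge\|q_i\|/k$, (G3) gives $\bar Y\ge\kappa Q/(4kL)=L^3/4$. By (\ref{master}), the expected number of these iterations is $O(N/L)$.

In the second type, $c\|q_i\|<Q/2$ for all $i$. Then $c\|PZ^Tm_i\|\le Q/2+6L\sigma<S$ for all $i$, so some $i$ has $\|cm_i\|_{H^{-1}}=1$. With probability $1/(LJ)$ a cut step is made at this $i$, and its first test is passed. With conditional probability at least $1/2$, both $g$ and $g'$ are within $2\sigma$ of $s_i$. As $\|s_i\|\le M$, a cut $a$ is then added, and
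\[
\|a\|_{H^{-1}}\ge1-8\sigma/\sqrt N\ge1/2 .
\]
This raises $\log\det H$ by at least $\log(5/4)$.

Every cut has $\|a\|^2/N\le(M+1)^2$. So a drop lowers $\log\det H$ by at most $\log(1+(M+1)^2)\le L$, and at all times
\[
0\le\log\det(H/N)\le d\log\big(1+N(M+1)^2\big)\le dL .
\]
The expected number of iterations of the second type is therefore $O(LJ)\cdot(dL+L\,\E n_{\rm drop})=O(N/L)$.

\emph{Accuracy.} With probability at least $9/10-O(1/L)$, the run is not stopped, at least $N/2$ iterations have $c_t=1$, and $\sum_t\bar\gamma_t\le40C_1N$. Convexity and (\ref{gap}) then give
\[
\phi(\bar x)-\phi(x^*)\le\frac{\sum_t\bar\gamma_t}{\sum_tc_t}\le80C_1 .
\]
An iteration makes at most $L(L+1)+1+(L+2)\le2L^2$ calls in expectation. So the limit $20L^2N$ is reached with probability at most $1/10$, and the overall success probability is at least $2/3$.

Take $c_0=1/(80C_1)$. The rescaled problem has inexactness at most $1$, variance $T/c_0^2$ and Lipschitz constant $MD/(c_0\epsilon)$. Substituting these into $20L^2N=20L^5dJ$ gives the stated bound.
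\end{proof}

\begin{remark}
For $T\ge d^{5/3}$ the bound is $\tilde O(T)$, which is optimal up to logarithmic factors even for exact oracles. In this range the conclusion of \cite{LCP}, that non-smoothness is free in a stochastic problem, holds up to such factors for every Lipschitz convex objective.
\end{remark}

\section{Lower Bound for Inexact Stochastic Subgradients}
The hard function hides a path of $J$ steps inside a narrow valley. The position of the valley depends linearly on the position along the path, and the noise conceals this linear map. An algorithm must find the valley again after every step, which takes about $d$ calls each time. The symbols introduced in this section are unrelated to those of Section 2.

The chain of hidden directions goes back to Nemirovski \cite{Nem94}, and its analysis for randomized algorithms follows \cite{WS}. The distance term below plays the role of the wall function of \cite{BJLLS}. A chain was combined with a steep maximum of linear forms in \cite{MSSV} to prove memory lower bounds.

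\begin{theorem}\label{lower}
For each $\rho\in(0,1]$ there are constants $c_\rho,C_\rho>0$ with the following property. Suppose $d\ge C_\rho$, $C_\rho\log^2d\le T\le d^2$ and $M\ge\sigma\sqrt d$. Consider a randomized algorithm that makes at most $N$ calls. Suppose it returns an $\epsilon$-solution with probability at least $2/3$ for every $M$-Lipschitz convex $\phi$ with a minimizer of norm at most $D$, and for every $(\rho\epsilon,\sigma)$-oracle. Then
\[
N\ge c_\rho\,\frac{d\,T^{1/3}}{\log^{5/3}d}.
\]
\end{theorem}

\begin{proof}
Scale so that $D=1$ and $\epsilon=1/4$. Put $\alpha=\rho/12$, so that $\delta=3\alpha$. We may assume $N\le d^2$. Set
\begin{gather*}
J=\big\lfloor c_1(T/\log^2d)^{1/3}\big\rfloor,\qquad r=\frac1{2\sqrt J},\qquad \theta=\frac{\alpha r}{8},\qquad \eta=\alpha\theta,\\
k=\lceil16\eta^{-2}\log d\rceil,\qquad n=d-k,\qquad \tau=3/\theta,\qquad \mu=5\tau\sqrt{kd}.
\end{gather*}
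Since $\tau k=O_\rho(J^{3/2}\log d)$, we can choose $c_1=c_1(\rho)$ so that $\sigma\ge7\tau k$. We then choose $C_\rho$ large, so that in particular $J\ge2$ and $n\ge d/2$. Below, $o(1)$ refers to $d\to\infty$.

\emph{The function.} Draw independent vectors $v_1,\dots,v_J$ uniformly from the unit sphere of $\R^k$, and independent rows $a_1,\dots,a_n\sim\mathcal N(0,\tau^2I_k)$ of a matrix $A$. Let $p_j=r(v_1+\dots+v_j)$, with $p_0=0$, and let $P_j$ be the convex hull of $p_0,\dots,p_j$. On $\R^n\times\R^k$ define
\[
\phi_j(x,y)=\max\Big\{\frac{\dist(y,P_j)}{\theta},\ \ \max_{l\le j}\Big(1-\frac{\ip{v_l}{y}}{r}\Big),\ \ \max_{i\le n}|\mu x_i-\ip{a_i}{y}|\Big\},\qquad\phi=\phi_J .
\]
For a fixed unit vector $u$ we have $\E e^{t\ip u{v_l}}\le e^{t^2/(2k)}$. Hence, for any fixed set $I$ of indices,
\begin{equation}\label{tail}
\Pr[|\ip u{v_l}|>\eta]\le2d^{-8},\qquad \Pr\Big[\Big|r\sum_{l\in I}\ip u{v_l}\Big|>\eta\Big]\le2d^{-8}.
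\end{equation}
By (\ref{tail}) and Gaussian concentration, with probability $1-o(1)$,
\begin{equation}\label{E0}
\max_i\|a_i\|\le2\tau\sqrt k,\qquad |\ip{v_j}{p_l}-r1_{j\le l}|\le\eta\quad\text{for all }j,l .
\end{equation}
On this event $\|p_l\|^2\le Jr(r+\eta)\le0.26$, and $\min\phi\le\phi(Ap_J/\mu,p_J)\le\alpha$. The function is coercive, and any minimizer has $\|y\|\le0.6$ and $\|x\|\le0.4$. The Lipschitz constant is at most $7\tau\sqrt{kd}\le\sigma\sqrt d$. So $\phi$ belongs to the class in the theorem.

\emph{The oracle.} We first describe an ideal oracle. It keeps a counter $j$, initially $1$, and treats a new call at $(x,y)$ as follows.
\begin{itemize}
\item If $j=J$ or $\phi_j(x,y)\ge1-\alpha$, it lets $s$ be a subgradient of the first piece that attains the maximum in $\phi_j$. Each absolute value counts as two affine pieces, and the subgradient of a zero distance is taken to be $0$.
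\item Otherwise it \emph{advances}. It records $(x^j,y^j)=(x,y)$, lets $s=(0,-v_{j+1}/r)$, and increases $j$ by one.
\end{itemize}
The distribution of the call is that of $s+(0,\xi)$ with $\xi\sim\mathcal N(0,\sigma^2I_k/k)$. The real oracle does the same, but substitutes a true subgradient whenever $s\notin\partial_\delta\phi(x,y)$. It is thus always a $(\delta,\sigma)$-oracle.

Run the algorithm with the ideal oracle. While the counter equals $j$, the vectors $v_{j+1},\dots,v_J$ are independent of the run so far. By (\ref{tail}) and a union bound, the following hold together with (\ref{E0}), with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] At each new call, and at the output point, $|\ip{v_l}{y}|\le\eta\|y\|$ for all $l$ above the current counter.
\item[(b)] At each new call with counter $j$ and $y\notin P_j$, we have $\ip{u}{p_l-p_j}\le\eta$ for all $l>j$. Here $u$ is the gradient of $\dist(\cdot,P_j)$ at $y$.
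\item[(c)] When the counter reaches $j$, the vector $v_j$ is at distance at least $1/2$ from $F_j=\operatorname{span}\{v_l,y^l:l<j\}$.
\end{enumerate}
For (c), apply (\ref{tail}) to an orthonormal basis of $F_j$, which is determined before $v_j$ is used, and note that $2J\eta^2\le3/4$. Call the intersection of these events $\mathcal E$.

\emph{On $\mathcal E$ the two oracles agree.} Consider a new call with counter $j<J$. By (a), each linear piece with $l>j$ is at most $1+\alpha$ if $\|y\|\le2$, and at most $\dist(y,P_j)/\theta$ if $\|y\|>2$. Therefore
\[
\phi(x,y)\le\max\{\phi_j(x,y),\,1+\alpha\}.
\]
At an advance, $\|y\|\le1$ and the selected piece has value at least $1-\alpha$. So $s\in\partial_{2\alpha}\phi(x,y)$.

At any other call, $\phi(x,y)\le\phi_j(x,y)+2\alpha$. If an affine piece is selected, it is a minorant of $\phi$. If the distance piece is selected, its linearization is
\[
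y'\mapsto\Big(\ip u{y'}-\max_{l\le j}\ip u{p_l}\Big)\Big/\theta ,
\]
and by (b) this is at most $\dist(y',P_J)/\theta+\alpha$. In both cases $s\in\partial_{3\alpha}\phi(x,y)$. When $j=J$, the vector $s$ is a true subgradient.

\emph{Success requires $J-1$ advances in independent directions.} Suppose $\mathcal E$ holds and the final counter is below $J$. The output then has value at least $1-\alpha$, by (a) if $\|y\|\le2$ and by the distance piece otherwise. It is not an $\epsilon$-solution. So with probability at least $2/3-o(1)\ge1/2$, the event $\mathcal E$ holds and the ideal run makes $J-1$ advances.

At the $j$th advance, $\phi_j(x^j,y^j)<1-\alpha$. This gives $\dist(y^j,P_j)\le\theta$, $\ip{v_j}{y^j}\ge\alpha r$, and
\begin{equation}\label{valley}
|\mu x_i^j-\ip{a_i}{y^j}|\le1\qquad\text{for all }i\le n .
\end{equation}
Write $y^j=w+tv_j+e$ with $w\in P_{j-1}\subset F_j$ and $\|e\|\le\theta$. By (\ref{E0}), $t\ge\alpha r-\eta-\theta\ge6\theta$. By (c),
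\begin{equation}\label{indep}
\dist\big(y^j,\operatorname{span}\{y^l:l<j\}\big)\ge\dist(y^j,F_j)\ge t/2-\theta\ge\theta .
\end{equation}

\emph{Counting information.} Let $U$ consist of $v_1,\dots,v_J$ and the random choices of the algorithm. It is independent of $A$. Let $\Pi$ be the transcript of the ideal run, in which each new call is also labelled by the selected piece or by the word ``advance''. A label takes at most $3d$ values.

Given $U$, its label and the past, a sample has a mean that is known except possibly for one term $\pm a_i$. Compare it with the Gaussian in which this term is removed. The conditional mutual information between the sample and $A$ is then at most
\[
\frac{k}{2\sigma^2}\,\E\max_i\|a_i\|^2\le\frac{5\tau^2k^2}{2\sigma^2}\le1 .
\]
By the chain rule, $I(A;\Pi,U)\le N(1+\log3d)$.

If the run has $J-1$ advances and each $y^j$ is at distance at least $\theta$ from the span of the earlier ones, let $\mathcal A$ be the set of matrices that satisfy (\ref{valley}) for all $j<J$. Otherwise let $\mathcal A$ be empty. This set is determined by $(\Pi,U)$. By (\ref{indep}), $\Pr[A\in\mathcal A]\ge1/2$.

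Now let $A'$ be a copy of $A$ independent of $(\Pi,U)$. Given $(\Pi,U)$ with $\mathcal A$ nonempty, and given the products $\ip{a_i'}{y^l}$ for $l<j$, the variable $\ip{a_i'}{y^j}$ is Gaussian with standard deviation at least $\tau\theta=3$. It falls in a given interval of length $2$ with probability less than $1/e$. Hence $\Pr[A'\in\mathcal A]\le e^{-n(J-1)}$. The data processing inequality, applied to the event of membership in $\mathcal A$, gives
\[
\tfrac12n(J-1)-\log2\le I(A;\Pi,U)\le N(1+\log3d).
\]
Substituting the values of $n$ and $J$ completes the proof.
\end{proof}

\begin{remark}
Take $\delta=c_0\epsilon$ and $M\ge\sigma\sqrt d$. For $\log^2d\lesssim T\le d$, the term $dT^{1/3}$ dominates (\ref{rate}), so Theorems \ref{upper} and \ref{lower} agree up to logarithmic factors. Theorem \ref{lower} also excludes a bound $\tilde O(d+T)$ for these oracles when $T=d^a$ with $0<a<3/2$. The value of $T$ at which non-smoothness becomes free for them therefore lies between $d^{3/2}$ and $d^{5/3}$, up to logarithmic factors.
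\end{remark}

\section{Conclusion}
Under a variance bound alone, a Lipschitz convex function can be minimized with $\tilde O(d+T+dT^{1/3}+d^{5/6}T^{1/2})$ stochastic subgradients. For inexact subgradients that may be selected using the past, the term $dT^{1/3}$ cannot be improved beyond logarithmic factors. We have not determined the complexity for $d<T<d^{5/3}$, or whether exact oracles permit an exponent below $1/3$. The results concern the number of oracle calls. The logarithmic factors are large, and we make no claim about numerical performance.

\end{document}
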